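# On the value of adaptive data collection for Naïve Bayes classifiers with changing classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several Naïve Bayes classifiers share a stream of noisy predictors, adaptive assignment is known to save a constant fraction of the labels. This presumes that the true classes never change. We ask what adaptivity is worth when they do. Suppose that there are $M$ binary tasks, and that on average $R$ labels per task are available between two changes of its class. We prove that, as $R\to\infty$ and uniformly in $M$, the long-run error of uncertainty sampling is $(1+o(1))\big(K+\frac{\log R}{cM}\big)/R$. Here $c$ is the adaptive error exponent of the static problem and $K$ is a new constant, which we compute. Every non-adaptive policy has error at least $(1-o(1))\log R/(2cR)$, so the advantage of adaptivity is unbounded. Moreover, uncertainty sampling is asymptotically optimal, constant included, among the policies that choose a task before seeing the accuracy of the incoming predictor. Seeing it can improve the error by a factor of at most two. For predictors of common accuracy $p$, we obtain $K=1/(2(2p-1)^2)$.

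*Keywords:* Naïve Bayes, crowdsourcing, uncertainty sampling, change detection, restless bandits

## 1. Introduction

A clinic that gathers opinions on its patients, or a commander who gathers reports on several locations, must decide where the next opinion should go. Manino, Tran-Thanh and Jennings [11] use these examples to motivate a model in which several binary tasks compete for independent predictors. They compare uniform allocation with uncertainty sampling, which always labels the least certain task. For many tasks, they find that both errors decay exponentially in the number of labels per task, and that the adaptive exponent is at least twice the uniform one.

In both examples, however, the truth does not stay fixed. A healthy patient falls ill, and illegal activity starts at a quiet location. Old labels lose their value, and no task is ever finished. The policy must divide its labels between confirming a suspected change and checking the tasks that look settled. This raises two questions. How much does adaptivity help now? And is uncertainty sampling, which plans nothing in advance, still a good way to obtain it?

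Theoretical work on crowdsourcing generally keeps the classes fixed. This includes the result of Karger et al. [9] that adaptivity saves at most a constant factor for the worst crowd of a given quality, and the dynamic programming bounds of Hu and Frazier [8]. The closest results come instead from filtering and change detection. For one slowly changing Markov chain observed at every step, Khasminskii and Zeitouni [10] find the leading term of the error. This is our case $M=1$. For one Brownian stream whose sampling rate is constrained only on average, Assaf [1] shows that sampling in instantaneous bursts above a posterior threshold keeps the detection delay bounded as false alarms vanish. Assaf and Ritov [2] and Yakir [15] develop this idea for discrete observations. The insight that adaptive sampling can remove a logarithm is theirs, but in these models there are no other tasks to wait while a burst takes place.

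With several streams and one observation per step, Xu et al. [14] detect a single change within an additive constant of the best delay. The number of streams is fixed there, whereas for many tasks the way that constant grows with $M$ determines the whole error. Chen et al. [3] schedule noiseless observations of several Markov chains as a restless bandit [13]. The classical optimality theorem for index policies in such problems [12] fixes the dynamics of each task and assumes that a limiting differential equation is globally stable.

In this paper we determine the leading term of the error for all $M$ at once, and make four contributions. First, we identify and evaluate the constant $K$ that governs the many-task regime. It is determined up to a factor of two by the crowd quality $\mathbb E(2p-1)^2$ of [9]. Second, we show that every non-adaptive policy loses a factor of order $\log R$, and find the best constant for large $M$. Third, we bound the error of uncertainty sampling, with no stability assumption and no bound on the voting weights. Finally, we prove a matching lower bound. Together these give

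$$\text{error of uncertainty sampling}\sim\frac1R\Big(K+\frac{\log R}{cM}\Big),\qquad \text{error of uniform allocation}\sim\frac{\log R}{cR}.$$

Section 2 defines the model and the policies. Section 3 proves the results for known accuracies, Section 4 transfers them to estimated accuracies, and Section 5 concludes.

## 2. Preliminaries

We use the one-coin model of [5, 11], with time added. There are $M\ge1$ tasks. The classes $y_i^t\in\{\pm1\}$ are independent and uniform at $t=1$. Between consecutive steps, each class flips independently with a known probability $\varepsilon\in(0,1/2)$.

At each step $t$, a new predictor arrives with accuracy $p_t\in(0,1)$, drawn independently from a distribution $f_p$. It is assigned to one task, and its label $x_t$ equals the current class with probability $p_t$. Each predictor gives one label, so the collisions discussed in [11] do not occur. The number of labels per task between two changes is on average

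$$R=\frac1{\varepsilon M}.$$

The weight of a predictor is $w=\log(p/(1-p))$. Its *step* $s$ is $w$ if its label is correct and $-w$ otherwise. The steps are i.i.d., and for every $f\ge0$,

$$\mathbb E f(-s)=\mathbb E\{e^{-s}f(s)\}.\tag{1}$$

We need three summaries of the population:

$$c=\mathbb E\{(2p-1)w\}=\mathbb E s,\qquad \rho=\mathbb E\{2\sqrt{p(1-p)}\},\qquad q=\mathbb E(2p-1)^2 .$$

In the notation of [11], $c=c_{ada}$ and $\rho=e^{-c_{uni}}$. Our only assumption is $0<c<\infty$, which implies $\rho<1$ and $q>0$.

### 2.1. Aggregation method

Under any policy, the posterior is a product over the tasks. Let $z_i^t$ be the log-odds of task $i$ just before label $t$. The Bayes decision is $\operatorname{sign}z_i^t$, and it is wrong with posterior probability $\pi_i^t=1/(1+e^{|z_i^t|})$. Each step has two parts:

- *Labelling* adds $x_tw_t$ to the log-odds of the chosen task.
- *Ageing* keeps every decision and replaces every $\pi_i$ by $\pi_i+\varepsilon(1-2\pi_i)$.

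The error of a policy is

$$\mathcal E=\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\sum_{i=1}^M\mathbb E\,\pi_i^t .$$

Our lower bounds also hold for the lower limit. It is convenient to call $r_i=R\pi_i$ the *risk* of task $i$. Ageing preserves the order of the risks and raises each by at most $1/M$.

In the theorems, $o(1)$ tends to zero as $R\to\infty$ with $f_p$ fixed, uniformly in $M$ and in the policy.

### 2.2. Collection policies

A policy may use all past labels and accuracies, the accuracy of the incoming predictor, and independent randomness. It is *accuracy-blind* if it chooses the task before seeing the incoming accuracy, which is still used for aggregation. It is *non-adaptive* if its whole schedule is chosen in advance.

Uniform allocation (`UNI`) visits the tasks cyclically. Uncertainty sampling (`US`) labels a task of largest risk. Information gain maximisation (`IG`) labels a task on which the next label has the largest expected information gain. By Theorem 6 of [11], `IG` ranks the tasks exactly as `US` does whenever $w\ne0$. That theorem concerns a single step, so it remains valid here. With ties broken alike, our results for `US` therefore cover `IG`. All three policies are accuracy-blind.

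## 3. Known predictors' accuracy

We first introduce the constant $K$. We then analyse `UNI` and `US`, prove a lower bound for arbitrary policies, and compare the results.

### 3.1. The minimum of the random walk

Let $S_n$ be the sum of $n$ independent steps. The static analysis in [11] rests on the drift of this walk. With changing classes, its minimum matters too. Define

$$m=\inf_{n\ge1}S_n,\qquad m_0=\min(0,m),\qquad X=e^{-m},\qquad \mu=\mathbb E e^{m_0}.$$

The drift is positive, so the infimum is attained and $\mathbb P(m>0)>0$. Writing $x_+=\max(x,0)$, set

$$h=\frac1{\mathbb E(1-X)_+},\qquad K=\frac{h^2}2\,\mathbb E(1-X^2)_+ .\tag{2}$$

Informally, when there are many tasks, `US` lets each risk grow to $h$ and then labels the task until its risk is below $h$ again. The resulting average risk is $K$.

**Theorem 1.** *We have $K=h/(2\mu)$. Furthermore,*

$$\frac1{2K}=\exp\int_{-\infty}^{\infty}\kappa(\omega)\log\mathbb E F_p(\omega)\,d\omega,\tag{3}$$

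*where*

$$F_p(\omega)=1-2\sqrt{p(1-p)}\cos(\omega w),\qquad \kappa(\omega)=\frac{24}{\pi(1+4\omega^2)(9+4\omega^2)} .$$

*Finally, $K\le1/(2q)$, with equality if all predictors have the same accuracy.*

*Proof.* Let $H$ be the first strictly positive value of the walk, and let $\phi(\theta)=1-\mathbb Ee^{-\theta H}$. Split the walk at the last time $n\ge1$ at which it equals $m$. For a Borel set $A\subset(0,\infty)$,

$$\mathbb P(m\in A)=\mathbb P(m>0)\sum_{n\ge1}\mathbb P(S_1,\dots,S_{n-1}\ge S_n,\ S_n\in A)=\mathbb P(m>0)\,\mathbb P(H\in A),$$

where the second equality reverses the first $n$ steps. Hence $\mathbb E(1-X^\theta)_+=\mathbb P(m>0)\phi(\theta)$, and

$$2K=\frac{\phi(2)}{\mathbb P(m>0)\,\phi(1)^2}=h\,\frac{\phi(2)}{\phi(1)}.\tag{4}$$

By (1), the magnitude of the first strictly negative value of the walk has the defective law $e^{-x}\mathbb P(H\in dx)$. Restarting the walk at that value gives $\mu=\phi(1)+\mu\,\mathbb Ee^{-2H}$. Thus $\mu=\phi(1)/\phi(2)$, which proves the first claim.

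The Spitzer–Baxter identities [6, XII.7 and XVIII.3] state that

$$\log\phi(\theta)=-\sum_{n\ge1}\frac{\mathbb E\{e^{-\theta S_n};S_n>0\}}n,\qquad \log\mathbb P(m>0)=-\sum_{n\ge1}\frac{\mathbb P(S_n\le0)}n .$$

By (1), the measure $e^{-x/2}\mathbb P(S_n\in dx)$ is symmetric. Substituting in (4), we get

$$\log 2K=\sum_{n\ge1}\frac{\mathbb P(S_n\le0)+\mathbb E\{2e^{-S_n}-e^{-2S_n};S_n>0\}}n=\sum_{n\ge1}\frac{\mathbb E\{e^{-S_n/2}\psi(S_n)\}}n,$$

where $\psi(x)=\frac32e^{-|x|/2}-\frac12e^{-3|x|/2}$ is the characteristic function of the probability density $\kappa$. Also, $\mathbb Ee^{(\mathrm i\omega-1/2)S_n}=(1-\mathbb EF_p(\omega))^n$, which has modulus at most $\rho^n$. We may therefore sum under the integral, and (3) follows.

If all predictors have accuracy $p$, then $H=|w|$ and $\mathbb P(m>0)=|2p-1|$. In this case (4) gives $1/(2K)=(2p-1)^2$. Writing $\mathcal G(F)=\exp\int\kappa\log F$, this says that $\mathcal G(F_p)=(2p-1)^2$, which is also true for $p=1/2$. For a general population, the inequality of arithmetic and geometric means gives

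$$2K(2p-1)^2=\mathcal G\big(F_p/\mathbb EF_p\big)\le\int\kappa\,F_p/\mathbb EF_p .$$

Averaging over $p$ yields $2Kq\le1$. □

### 3.2. Performance of the `UNI` policy

Overturning a settled decision takes about $\log R/c$ labels. A non-adaptive policy does not know which task needs them, so it must supply them to all.

**Theorem 2.** *Every non-adaptive policy satisfies*

$$\mathcal E\ge(1-o(1))\frac{\log R}{2cR}.$$

*Some non-adaptive policy has $\mathcal E\le(1+o(1))\big(\frac12+\frac1M\big)\frac{\log R}{cR}$. The `UNI` policy has $\mathcal E=(1+o(1))\frac{\log R}{cR}$.*

*Proof.* For the lower bound, condition on the schedule, fix $\eta\in(0,1)$, and let $n=\lfloor(1-\eta)\log R/c\rfloor$. For each task, cut $\{1,\dots,T\}$ into intervals, closing an interval once it contains $n$ labels on that task or has length $Mn^2$. Over all tasks, there are at most $N=T/n+T/n^2+M$ intervals.

Consider a decision made $k$ steps after the start of an interval, and reveal the class at that start. Earlier labels are then irrelevant. Let $D$ be the event that the decision differs from the revealed class. Let $P_0$ be the law of the task's data in these $k$ steps given no flip, and $P_j$ their law given a single flip at the $j$th transition.

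Under $P_j$, the log-likelihood ratio against $P_0$ is distributed as $S_l$ for some $l\le n$. With $\gamma=(1-\eta/2)\log R$, it follows that

$$P_j(D)\le e^\gamma P_0(D)+\zeta,\qquad \zeta=\max_{l\le n}\mathbb P(S_l>\gamma),$$

and $\zeta=o(1)$ by the law of large numbers. The decision is therefore wrong with probability at least

$$(1-\varepsilon)^k\Big[P_0(D)+\varepsilon\sum_{j=1}^k\big(1-P_j(D)\big)\Big]\ge(1-\varepsilon)^k\big[\varepsilon k(1-\zeta)+(1-\varepsilon ke^\gamma)P_0(D)\big].$$

Since $\varepsilon k\le n^2/R$, this is at least $(1-o(1))\varepsilon k$. The interval lengths sum to $MT$, so by Cauchy–Schwarz the average of $k$ over all tasks and times is at least $(MT/N-1)/2$. As $T\to\infty$, this becomes $(1-o(1))Mn/2$. Since $\eta$ is arbitrary, the lower bound follows.

For the second claim, give each task in turn a burst of $n=\lceil(1+\eta)\log R/c\rceil$ labels. Consider the rule that reverses its decision only at the end of a burst whose weighted vote against that decision exceeds $\log R$. The Bayes decision is at least as good. If $e_j$ is the error of this rule at the end of the task's $j$th burst, then

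$$e_{j+1}\le\varepsilon n+\mathbb P(S_n<-\log R)+(e_j+n/R)\,\mathbb P(S_n\le\log R).$$

The three terms cover a flip during the burst, a false reversal and a missed reversal. The first probability is at most $1/R$ because $\mathbb Ee^{-S_n}=1$, and the second is $o(1)$. Thus $\limsup_j e_j\le\varepsilon n+o(n/R)$. Flips since the end of the last burst add at most $\varepsilon(nM+1)/2$ on average. Letting $\eta\to0$ proves the claim.

Finally, under `UNI`, a task observed at its own labelling times is a one-task system with flip probability $(1-(1-2\varepsilon)^M)/2=(1+o(1))/R$. Its error at those times is $(1+o(1))\log R/(cR)$, by the case $M=1$ of Theorems 3 and 4 below. At other times, its error differs from that at the next labelling time by at most $\varepsilon M=1/R$. □

Note that the constant $c$, which describes the adaptive policies in the static problem, here describes the non-adaptive ones.

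### 3.3. Performance of the `US` policy

The error of `US` has two sources. The task of largest risk may be in the middle of a reversal, and the other tasks may have changed unnoticed. We bound these separately.

**Theorem 3.** *The `US` policy satisfies*

$$\mathcal E\le\frac{1+o(1)}R\Big(K+\frac{\log R}{cM}\Big).$$

*Proof.* The sorted vector of risks is a Markov chain on a compact set, and its kernel preserves continuous functions. Every limit point of its time-averaged laws is therefore stationary. It suffices to bound the mean risk in an arbitrary stationary version, indexed by $t\in\mathbb Z$. In such a version, a bounded function of the state loses as much through labelling as it gains through ageing, in expectation. We call this the *balance principle*.

We realise the chain using i.i.d. steps $s_t$, each independent of the past. If the chosen task has log-odds $z$ and error probability $\pi$, a separate coin declares time $t$ *regular* with probability $1-\pi$. The new magnitude of the log-odds is $\big||z|+s_t\big|$ at a regular time and $\big||z|-s_t\big|$ otherwise. This is exactly the posterior predictive law.

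Let $a_t$ be the largest risk and $U_t$ the sum of the other $M-1$ risks. For $M\ge2$, let $b_t$ be the second largest. Let $a_t'$ be the risk of the chosen task after labelling and before ageing. We must show that

$$\mathbb Ea_0+\mathbb EU_0\le(1+o(1))(KM+\log R/c).\tag{5}$$

*Step 1: the largest risk.* Let $\operatorname{Ent}$ be the binary entropy, and let $\mathcal I(\pi)$ be its expected decrease under one label. For a given accuracy, let $P_0$ and $P_1$ be the laws of the label when the current decision is right and wrong, and put $P_\pi=(1-\pi)P_0+\pi P_1$. The mutual information lies between $\pi\,\mathrm{KL}(P_1\|P_\pi)$ and

$$\pi\,\mathrm{KL}(P_1\|P_0)=\pi(2p-1)w.\tag{6}$$

By Fatou's lemma, $\mathcal I(\pi)/\pi\to c$ as $\pi\to0$. The expected decrease of $\pi(1-\pi)$ is the variance of the new posterior, which is at least $4q\pi^2(1-\pi)^2\ge q\pi^2$. Hence, for each $\eta>0$, there is a $C_\eta$ such that one label lowers

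$$\frac{1+\eta}c\operatorname{Ent}(\pi)+C_\eta\,\pi(1-\pi)$$

by at least $\pi$ in expectation, for all $\pi\le1/2$. Ageing raises this function by at most $(1+\eta)\operatorname{Ent}(\varepsilon)/c+C_\eta\varepsilon$. Summing over the tasks and applying the balance principle, we obtain

$$\mathbb Ea_0\le(1+o(1))\log(MR)/c.\tag{7}$$

This settles $M=1$. From now on, $M\ge2$.

*Step 2: moment bounds.* We claim that there is a $C$, depending only on $f_p$, such that

$$\mathbb Eb_0^2\le C,\qquad \mathbb E\sqrt{a_0}\le C.\tag{8}$$

Put $v_i=R\pi_i(1-\pi_i)\in[r_i/2,r_i]$. These values are ordered like the risks, and ageing raises each by at most $1/M$. Let $A\ge B$ be the two largest, and let $A'$ be the value of the chosen task after labelling. Bayes' rule gives $\mathbb E\{\sqrt{A'}\mid\text{state}\}=\rho\sqrt A$. The largest value at the next step is at most $\max(A',B)+1$, so

$$(1-\rho)\,\mathbb E\sqrt A\le\mathbb E\sqrt B+1.\tag{9}$$

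Now consider $\Phi=\big(\sum_iv_i^2-A^2\big)+B^{3/2}A^{1/2}$. Labelling lowers the bracket by $(B^2-A'^2)_+$. It leaves the last term at most

$$B^{3/2}\sqrt{\max(A',B)}\le B^{3/2}\sqrt{A'}+(B^2-A'^2)_+ .$$

So labelling lowers $\Phi$ by at least $(1-\rho)B^{3/2}A^{1/2}$ in expectation. In terms of the values after ageing, ageing raises the bracket by at most $2B(M-1)/M$ and the last term by at most $(\frac32\sqrt{AB}+B)/M$. Write $Y=\mathbb E\{B^{3/2}A^{1/2}\}\ge\mathbb EB^2$. The balance principle and Hölder's inequality give

$$(1-\rho)Y\le2\,\mathbb EB+\tfrac32\,\mathbb E\sqrt{AB}\le2Y^{1/2}+\tfrac32Y^{1/3}\big(\mathbb E\sqrt A\big)^{2/3}.$$

If $Y\ge1$, then (9) gives $\mathbb E\sqrt A\le2Y^{1/4}/(1-\rho)$, and the right side is $O(Y^{1/2})$. Thus $Y$ is bounded in terms of $\rho$. Together with (9), this proves (8).

*Step 3: inequalities along each path.* The definition of `US` gives

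$$b_{t+1}\le b_t+\tfrac1M,\qquad a_{t+1}\le\max(a_t',b_t)+\tfrac1M,\qquad U_{t+1}\le U_t-(b_t-a_t')_++1.\tag{10}$$

Suppose that $a'_{-k}+k/M<b_0$ for some $k\ge1$, and follow the task labelled at time $-k$. By induction over $j=k-1,\dots,0$, its risk at time $-j$ is at most

$$a'_{-k}+(k-j)/M<b_0-j/M\le b_{-j},$$

so it is not chosen at that time. Distinct such $k$ therefore correspond to distinct tasks, all counted in $U_0$. Every risk counted in $U_0$ is at most $b_0$, and we conclude that

$$U_0\le Mb_0-\sum_{k\ge1}\big(b_0-a'_{-k}-k/M\big)_+ .\tag{11}$$

*Step 4: the risk after a label.* To prove (5) uniformly, it is enough to prove it along a subsequence of any sequence of systems with $R\to\infty$. If $M$ stays bounded, then $\mathbb EU_0=O(1)$ by (8), and (7) suffices. We may thus assume that $M\to\infty$ and that $\mathbb Eb_0$ converges to some $\lambda$. Since $\log M=o(M)$, it remains to show that $\limsup\mathbb EU_0/M\le K$.

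Fix $n$ and define

$$X_t=\max_{0\le k\le n}e^{-(s_{t-k}+\dots+s_t)},\qquad \Delta_t=(a_t'-b_{t-n}X_t)_+ .$$

The variable $X_t$ is independent of $b_{t-n}$ and stochastically at most $X$.

By (8), the variables $a_t$ are tight, so $a_t/R\to0$ in probability. Hence all the times $-n,\dots,0$ are regular with probability tending to one. At a regular time, $a_t'\le a_te^{-s_t}/(1-a_t/R)$. Iterating the first two inequalities of (10) gives

$$a_0'\le\max\big\{b_{-n}X_0,\ a_{-n}e^{-(s_{-n}+\dots+s_0)}\big\}+o_{\mathbb P}(1).$$

Call a quantity *negligible* if it vanishes when we first take the upper limit along the sequence and then let $n\to\infty$. Since $S_n\to\infty$ and $a_{-n}$ is tight, $\mathbb P(\Delta_0>\eta)$ is negligible for each $\eta>0$. For all $k\ge0$, we have

$$(b_0-a'_{-k}-k/M)_+\ge(b_0-b_{-k-n}X_{-k}-k/M)_+-\min(b_0,\Delta_{-k}).\tag{12}$$

By (8), the last term has mean at most $\eta+\sqrt{C\,\mathbb P(\Delta_0>\eta)}$. This mean is therefore negligible, uniformly in $k$.

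*Step 5: the remaining risks.* Stationarity and (10) give

$$\mathbb E(b_0-a_0')_+\le1,\qquad \mathbb E|b_0-b_{-n}|=2\,\mathbb E(b_0-b_{-n})_+\le2n/M.$$

Taking $k=0$ in (12), we find that $\lambda\,\mathbb E(1-X_0)_+\le1$ up to a negligible term. Since $\mathbb E(1-X_0)_+\ge1/h$, it follows that $\lambda\le h$.

For $1\le k\le\lambda M$, let $\chi_k$ be the indicator of $\lambda X_{-k}+k/M<\lambda$. Indicators more than $n$ apart are independent, so the variance of $M^{-1}\sum_k\chi_k$ tends to zero. By (8) and Cauchy–Schwarz, its covariance with $b_0$ also tends to zero. Moreover, $b_{-k-n}$ is independent of $X_{-k}\chi_k\in[0,1]$. Bounding each positive part below by its argument times $\chi_k$, we get

$$\frac1M\sum_{1\le k\le\lambda M}\mathbb E\big(b_0-b_{-k-n}X_{-k}-\tfrac kM\big)_+\ge\frac1M\sum_{1\le k\le\lambda M}\mathbb E\big(\lambda-\lambda X_0-\tfrac kM\big)_+-o(1).$$

The Riemann sum on the right tends to $\frac{\lambda^2}2\mathbb E(1-X_0)_+^2\ge\frac{\lambda^2}2\mathbb E(1-X)_+^2$. With (11) and (12), this gives

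$$\limsup\frac{\mathbb EU_0}M\le\lambda-\frac{\lambda^2}2\,\mathbb E(1-X)_+^2 .$$

The right side increases on $[0,h]$, because $\mathbb E(1-X)_+^2\le1/h$. At $\lambda=h$ it equals

$$\frac{h^2}2\,\mathbb E\{2(1-X)_+-(1-X)_+^2\}=K.\qquad\square$$

The proof never shows that the threshold $b_t$ settles down. Inequality (11) lets us work with its mean, which is why no stability assumption is needed.

### 3.4. Performance of arbitrary policies

For the converse, we put a price on each label, as in Whittle's relaxation [13]. The derivative of our potential is the value of an optimal stopping problem for the walk, written in terms of its minimum in the manner of Darling et al. [4]. We verify directly every property that we use.

**Theorem 4.** *Every accuracy-blind policy satisfies*

$$\mathcal E\ge\frac{1-o(1)}R\Big(K+\frac{\log R}{cM}\Big).$$

*Every policy satisfies the same bound with $1/(4q)$ in place of $K$.*

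*Proof.* Write $\langle\cdot\rangle$ for the limit of time-averaged expectations. We take it along a sequence of horizons on which the error attains its lower limit and all the averages below converge. The balance principle holds for these averages, because boundary terms vanish.

*Step 1: a general potential.* Let $u\ge0$ be continuous and non-increasing on $[0,\infty)$, and suppose that

$$u(r)\ge g-r,\qquad ru(r)\le C\tag{13}$$

for constants $g,C>0$. Put $V(r)=\int_0^ru$. The posterior mean of $V(Re^{-yz})$ for one task is

$$\Phi(\pi)=(1-\pi)\,V\Big(\frac{R\pi}{1-\pi}\Big)+\pi\,V\Big(\frac{R(1-\pi)}\pi\Big)\in[0,Ru(0)].$$

A label multiplies $Re^{-yz}$ by $e^{-s}$. Suppose that each label lowers $\sum_i\Phi(\pi_i)$ by at most $G$ in expectation.

For $0<\pi\le1/2$, differentiation and (13) give $\Phi'(\pi)\ge R\,u\big(R\pi/(1-\pi)\big)-2C$. Let $\pi$ and $r=R\pi$ be the values after ageing. The increment in $\pi$ lies between $\varepsilon(1-2\pi)$ and $\varepsilon$, so ageing raises $\Phi$ by at least

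$$\frac{1-2\pi}M\,u\Big(\frac r{1-\pi}\Big)-2C\varepsilon\ \ge\ \frac1M\Big[(g-r)_+-\frac{2g^2+2C}R\Big].$$

Here we use $u\ge0$ if $r\ge g$, and (13) together with $\pi<g/R$ otherwise. The balance principle now gives

$$\Big\langle\frac1M\sum_i\min(r_i,g)\Big\rangle\ge g-G-O(1/R).\tag{14}$$

*Step 2: accuracy-blind policies.* Take

$$u(r)=\mu^{-1}\,\mathbb E(h-re^{m_0})_+,\qquad g=h/\mu=2K.$$

Jensen's inequality gives $u(r)\ge g-r$. Since $e^{-S_n}$ is a martingale of mean one, the maximal inequality gives $\mathbb P(e^{-m_0}>r/h)\le h/r$. Hence $ru(r)\le h^2/\mu$, and (13) holds.

Under an accuracy-blind policy, the step is independent of the chosen task, its log-odds and its class. By (1),

$$V(r)-\mathbb EV(re^{-s})=\int_0^r\big[u(x)-\mathbb Eu(xe^s)\big]\,dx .$$

The sum of $m_0$ and an independent step has the law of $m$. The integrand is therefore

$$\mu^{-1}\,\mathbb E\{(h-x)_+-(h-xe^m)_+;\ m>0\}\ge0.$$

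Its integral over $(0,\infty)$ is $h^2\,\mathbb E(1-X)_+/(2\mu)=K$. We may thus take $G=K$, so that $g-G=K$.

*Step 3: all policies.* Put $x=4qr$ and take

$$V(r)=\frac1{4q^2}\cdot\frac x{1+x},\qquad u(r)=\frac1{q(1+x)^2},\qquad g=\frac1{2q}.$$

Condition (13) holds because $(2-x)(1+x)^2\le4$ and $x/(1+x)^2\le1/4$ for $x\ge0$. For a predictor of accuracy $p$, a direct calculation gives

$$V(r)-\mathbb E\{V(re^{-s})\mid p\}=\frac{(2p-1)^2}{4q^2}\cdot\frac{x^2}{(1+x)\big(x+p(1-p)(1-x)^2\big)}\le\frac{(2p-1)^2}{4q^2}.$$

This bound does not depend on the task, so it holds even if the task is chosen after seeing $p$. Averaging gives $G=1/(4q)$, so that $g-G=1/(4q)$.

*Step 4: the largest risk.* Let $a=\max_ir_i$. The incoming accuracy is independent of the past, so by (6) a label lowers $\sum_i\operatorname{Ent}(\pi_i)$ by at most $c\,\mathbb Ea/R$ in expectation, under any policy. By concavity, ageing raises each entropy by at least $\varepsilon\Psi(\pi)$, where $\pi$ is the new value and

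$$\Psi(\pi)=(1-2\pi)\log\frac{1-\pi}\pi .$$

This function is convex and decreasing on $(0,1/2]$. With $\bar\pi=\langle M^{-1}\sum_i\pi_i\rangle$, the balance principle and Jensen's inequality give $\langle a\rangle\ge\Psi(\bar\pi)/c$.

If $\bar\pi\ge(g+\log R/c)/R$, there is nothing to prove. Otherwise $\Psi(\bar\pi)\ge(1-o(1))\log R$. Since $\sum_ir_i\ge\sum_i\min(r_i,g)+a-g$, inequality (14) yields

$$MR\,\bar\pi\ge M\big(g-G-O(1/R)\big)+(1-o(1))\frac{\log R}c-g .$$

Both claims follow. □

### 3.5. Policy comparison

The preceding bounds fit together as follows.

**Theorem 5.** *We have $1/(4q)\le K\le1/(2q)$, and*

$$\mathcal E(\mathtt{US})=\frac{1+o(1)}R\Big(K+\frac{\log R}{cM}\Big),\qquad \frac{\mathcal E(\mathtt{US})}{\mathcal E(\mathtt{UNI})}=(1+o(1))\Big(\frac1M+\frac{cK}{\log R}\Big).$$

*The error of `US` is within a factor $1+o(1)$ of the infimum over accuracy-blind policies, and within a factor $2+o(1)$ of the infimum over all policies. If all predictors have the same accuracy, the second factor is also $1+o(1)$.*

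*Proof.* Theorems 3 and 4 give the first formula and the optimality among accuracy-blind policies. Theorem 2 then gives the ratio. Applying the second bound of Theorem 4 to `US` with $M/\log R\to\infty$ shows that $K\ge1/(4q)$. Theorem 1 gives $K\le1/(2q)$, and hence the factor of two. If the accuracy is constant, every policy is accuracy-blind. □

There are thus two regimes. If $M\ll\log R$, the advantage over `UNI` is a factor of $M$. To first order, each task is tracked as well as if it received every label.

If $M\gg\log R$, the advantage is a factor of $\log R/(cK)$, and half of that over the best non-adaptive schedule. A small target error $\xi$ then requires $R\sim K/\xi$ under `US`, against $R\sim\log(1/\xi)/(2c\xi)$ without adaptivity. Unlike in the static problem, the saving for a fixed population grows without bound as the target becomes stricter.

## 4. Estimated predictors' accuracy

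Suppose now, as in [11], that $p\sim\operatorname{Beta}(\alpha,\beta)$ is hidden and that each predictor first takes $Q$ trials, which are not charged to the budget. After $\nu$ successes, its accuracy is estimated by $\hat p=(\nu+\alpha)/(Q+\alpha+\beta)$. We assume that $Q\ge1$ or $\alpha\ne\beta$.

**Theorem 6.** *Theorems 1–5 hold with $f_p$ replaced by the law of $\hat p$. In particular, the corresponding constant satisfies $1/(4q_Q)\le K_Q\le1/(2q_Q)$, where*

$$q_Q=\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)^2+\frac{4\alpha\beta}{(\alpha+\beta)^2(\alpha+\beta+1)}\cdot\frac Q{Q+\alpha+\beta}.$$

*Proof.* Given its trials, a predictor's single label is correct with probability $\mathbb E\{p\mid\nu\}=\hat p$, independently of the other predictors. The observable process is therefore that of Section 2 with accuracies $\hat p$. The beta-binomial moments [7] give $\mathbb E\hat p=\mathbb Ep$ and $\operatorname{Var}\hat p=\operatorname{Var}(p)\,Q/(Q+\alpha+\beta)$. Hence $\mathbb E(2\hat p-1)^2=q_Q$. □

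For the $\operatorname{Beta}(4,3)$ population used in [11], we have $K_0=49/2$ and $K_7\le49/8$. In the many-task regime, seven trials per predictor thus reduce the leading term of the error at least fourfold.

## 5. Conclusions

We asked what adaptive data collection is worth when the classes of multiple Naïve Bayes classifiers change over time. The exponential tradeoff of the static problem becomes a tradeoff of order $1/R$, up to a logarithm. Uncertainty sampling improves on every fixed schedule by a factor of order $\min(M,\log R)$, and no accuracy-blind policy improves on its leading term. With many tasks, the value of a population is measured, to within a factor of two, by $\mathbb E(2p-1)^2$.

Three questions remain open. For mixed populations, we have determined the best error of policies that inspect the incoming accuracy only up to a factor of two. Our sharp results concern $R\to\infty$, and do not identify the optimal policy for a fixed $R$. Finally, we have assumed one known flip probability, whereas in practice it may differ between tasks and have to be learned.
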